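\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sur}{\mathcal{S}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Global stability of a large random Lotka-Volterra system beyond May's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lotka-Volterra equations with unit growth rates and interaction matrix $A/(\alpha\sqrt n)+\mu\bs 1\bs 1^T/n$, where $A$ has standardized i.i.d.\ entries with finite fourth moment. Clenet, Massol and Najim showed that one equilibrium attracts all positive solutions if $\alpha>\sqrt2$ and $\mu$ is small enough. We prove this for $\alpha>\alpha_0$ and $\mu<\mu_c(\alpha)$, where $\alpha_0<1$ is a non-explicit constant and $\mu_c$ is explicit. For these $\alpha$ the condition on $\mu$ is sharp: above $\mu_c(\alpha)$, every positive solution blows up. For all $\alpha>1/\sqrt2$, we show that a positive solution converges as soon as its time averages do. These statements hold almost surely for large $n$, simultaneously for all positive initial conditions.
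\end{abstract}

\section{Introduction}

May \cite{may} observed that a large linear system with random couplings is stable as long as its spectral disk stays in the left half-plane. Global stability of a nonlinear system is more demanding, since one must exclude all competing equilibria, periodic orbits and heteroclinic cycles that could capture a trajectory. For Lotka-Volterra (LV) systems this is usually done with Volterra's Lyapunov function, which requires much weaker interactions than May's condition. We show that global stability holds up to May's bound and somewhat past it.

\subsection*{Model and assumptions.}
We work with the model of Clenet, Massol and Najim \cite{cmn}:
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\big(1-x_k+(B\bs x)_k\big),\quad k\in[n],\qquad B=\frac{A}{\alpha\sqrt n}+\frac\mu n\bs 1\bs 1^T .
\end{equation}
Here $\alpha>0$ and $\mu\in\R$ are fixed, and $A$ is the $n\times n$ corner of an infinite i.i.d.\ array with mean $0$, variance $1$ and finite fourth moment. May's bound reads $\alpha>1$. As in \cite{cmn}, an equilibrium is called \emph{globally stable} if every solution with $\bs x(0)>0$ converges to it.

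\subsection*{Presentation of the main results.}

\paragraph*{Global stability.}
Theorem 2 of \cite{cmn} gives a unique non-invadable equilibrium, which is globally stable, when
\begin{equation}\label{eq:old}
\alpha>\sqrt2,\qquad \mu<\tfrac12+\tfrac12\sqrt{1-2/\alpha^2}.
\end{equation}
It rests on the criterion of Takeuchi and Adachi \cite{ta}, which asks for a positive diagonal $\Delta$ making $\Delta(I-B)+(I-B)^T\Delta$ positive definite. The result was extended to correlated entries in \cite{cen}, and the survey \cite{tour} reports numerical evidence that \eqref{eq:old} is not optimal. The statistics of the equilibrium were obtained rigorously in \cite{ahmn,hachem,ghn}, in regimes where the same criterion applies. By methods of theoretical physics, Bunin \cite{bunin} and Galla \cite{galla} predict a unique fixed point for $\alpha>1/\sqrt2$ and $\mu$ below a curve $\mu_c(\alpha)$. Their mean-field analysis concerns initial conditions chosen independently of $A$.

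Theorem \ref{th:main} replaces \eqref{eq:old} by $\alpha>\alpha_0$ and $\mu<\mu_c(\alpha)$, for a non-explicit $\alpha_0<1$, and shows that $\mu_c$ is sharp in this range. The dimension is fixed before $t\to\infty$. The initial condition may depend on $A$ and may have arbitrarily small components.

\paragraph*{Stronger interactions.}
Theorem \ref{th:avg} covers all $\alpha>1/\sqrt2$, but only solutions whose time averages converge. In particular, no positive solution approaches a nonconstant periodic orbit in this range.

\paragraph*{Method.}
An inequality of Gordon's type \cite{gordon} says that $A\bs u/\sqrt n$ looks Gaussian up to an error bounded by a conditional Gaussian width of $\bs u$, even when $\bs u$ depends on $A$. This width is additive on comonotone pairs such as $(\log\bs x,\bs x)$, which turns it into a Lyapunov functional (Section \ref{sec:results}). The inequality handles only boundedly many vectors at once. We therefore extract from a non-convergent solution a rescaled path with one dominant time scale (Section \ref{sec:profiles}), and then show that no such path exists (Section \ref{sec:rigidity}).

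\subsection*{Notations}
Put $G=A/\sqrt n$ and $\sigma=1/\alpha$. A vector of $\R^n$, or a matrix with $n$ rows, is viewed as a random variable on $[n]$ with the uniform measure. Thus $\langle\bs u,\bs v\rangle=\frac1n\sum u_kv_k$, $\|\bs u\|_2^2=\langle\bs u,\bs u\rangle$ and $\bar u=\langle\bs u,\bs 1\rangle$. The spectral norm is $\|\cdot\|$. A sequence of random variables is \emph{delocalized} if its squares are uniformly integrable. We write $g$ for a standard Gaussian variable, $\Phi$ for its distribution function, and $x_\pm=\max(\pm x,0)$. ``A.s.\ eventually'' means almost surely for all large $n$.

\section{Equilibrium and stability results}\label{sec:results}

\paragraph*{The equilibrium and its stability.}
The non-invadable equilibria of \eqref{eq:LV} are the solutions of
\begin{equation}\label{eq:LCP}
\bs x^*=(\bs 1+B\bs x^*)_+ ,
\end{equation}
that is, of the linear complementarity problem $LCP(I-B,-\bs 1)$. For $\alpha>1/\sqrt2$, define $\delta>0$ and $\mu_c$ by
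$$
\E(\delta+g)_+^2=\alpha^2,\qquad \mu_c(\alpha)=\frac{\delta}{\E(\delta+g)_+}.
$$

\begin{theo}\label{th:main}
There is $\alpha_0\in[1/\sqrt2,1)$, depending only on the law of $A_{11}$, such that the following holds for every $\alpha>\alpha_0$.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c(\alpha)$, then a.s.\ eventually \eqref{eq:LCP} has a unique solution $\bs x^*$, and every solution of \eqref{eq:LV} with $\bs x(0)>0$ exists for all $t\ge0$ and converges to $\bs x^*$.
\item[(ii)] If $\mu>\mu_c(\alpha)$, then a.s.\ eventually \eqref{eq:LCP} has no solution, and every solution of \eqref{eq:LV} with $\bs x(0)>0$ blows up in finite time.
\end{enumerate}
\end{theo}

\begin{theo}\label{th:avg}
Let $\alpha>1/\sqrt2$ and $\mu\in\R$. A.s.\ eventually, every positive solution of \eqref{eq:LV} on $[0,\infty)$ such that $\frac1t\int_0^t\bs x$ converges in $\R^n$ is itself convergent.
\end{theo}

\begin{rem}
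One has $\mu_c(1)\approx0.69$ and $\mu_c(\sqrt2)\approx0.93$, while the bound on $\mu$ in \eqref{eq:old} tends to $1/2$ as $\alpha\downarrow\sqrt2$. For $\alpha_0<\alpha<1$ and $\mu=0$, the circular law gives eigenvalues of $B-I$ with positive real part. The equilibrium is then globally stable although the Takeuchi--Adachi criterion fails for every $\Delta$.
\end{rem}

The proofs are completed in Section \ref{sec:end}. We first collect the tools.

\paragraph*{A primer on the conditional width.}
Let $\F$ be a $\sigma$-field, let $\xi\in L^q$ with $q>1$, and let $Q_\xi$ be the conditional quantile function of $\xi$ given $\F$. Set
$$
\w(\xi)=\w(\xi\mid\F)=\E\int_0^1Q_\xi(r)\Phi^{-1}(r)\,dr=\max_{g'}\E[g'\xi].
$$
The maximum is over standard Gaussian variables $g'$ independent of $\F$, on extensions of the probability space, and the last equality is the rearrangement inequality. This is a conditional version of the maximal correlation functional \cite{rusch}. Two variables are \emph{comonotone} if, given $\F$, the pair lies on a nondecreasing curve. The two formulas for $\w$ give the following properties.
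\begin{itemize}
\item[(W1)] $\w$ is a seminorm, $\w(\xi)\le C_q\|\xi\|_q$, and $\w(\xi)=0$ if and only if $\xi$ is $\F$-measurable. Enlarging $\F$ decreases $\w$.
\item[(W2)] $\w(\xi 1_\Sur)\le\sqrt{\PP(\Sur)}\,\|\xi\|_2$ for $\Sur\in\F$. If $\w(\xi)=\|\xi\|_2$, the conditional law of $\xi$ is $N(0,\|\xi\|_2^2)$.
\item[(W3)] $\w(\xi+\xi')=\w(\xi)+\w(\xi')$ if $\xi$ and $\xi'$ are comonotone.
\end{itemize}

\begin{lem}\label{lem:width}
Let $Y(t)=Y(t_0)+\int_{t_0}^t(f-u)$ with $f,u\in L^1([t_0,t_1];L^2)$. Assume that $Y(t)$ and $u(t)$ are comonotone for a.e.\ $t$. Then
$$
\int_{t_0}^{t_1}\big(\w(u)-\w(f)\big)\le\w\big(Y(t_0)-Y(t_1)\big).
$$
If $Y(t_0)\in L^q$ for some $q>1$, the right side can be replaced by $\w(Y(t_0))-\w(Y(t_1))$.
\end{lem}

\begin{proof}
Suppose $Y(t_0)\in L^q$. Then $\w(Y(t))$ is absolutely continuous. For a.e.\ $t$, as $h\downarrow0$,
$$
\w(Y(t))+h\w(u(t))=\w\big(Y(t)+hu(t)\big)\le\w(Y(t-h))+h\w(f(t))+o(h).
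$$
Integration gives the second bound, which implies the first. In general, apply this to $Y$ truncated at $\pm N$, with $f$ replaced by $f-1_{|Y|\ge N}(f-u)$, and let $N\to\infty$ by dominated convergence.
\end{proof}

\paragraph*{The input from Random Matrix Theory.}
The next proposition, proved in the appendices, contains all that we use about $A$.

\begin{prop}\label{prop:rmt}
There are deterministic classes of square matrices, called \emph{$j$-regular} and decreasing in $j\ge1$, such that for each $j$ the matrix $G$ is a.s.\ eventually $j$-regular, and the following holds.

Every $1$-regular matrix satisfies $\|G\|\le3$ and $\langle\bs x,G\bs x\rangle\le\frac14\|\bs x\|_2^2+K\bar x^2$ for $\bs x\ge0$, where $K>0$ depends only on the law of $A_{11}$.

Let $G_j$ be $j$-regular, and let $(\bs u^i_j)_{i\in I}$ be countably many vectors with $\sup_j\|\bs u_j^i\|_2<\infty$ for each $i$. Along a subsequence, $(\bs u_j^i,G_j\bs u_j^i)_{i}$ converges in law to a family $(U^i,H^i)_i$. This family can be coupled with square integrable families $Z,W$ so that, for the $\sigma$-field $\F$ generated by $(Z,W)$:
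\begin{enumerate}
\item[(a)] $Z$ is centered Gaussian, independent of $W$, and $\E Z^iZ^l=\E U^iU^l$;
\item[(b)] $\big\|\sum c_i(H^i-Z^i-W^i)\big\|_2\le\w\big(\sum c_iU^i\big)$ for all finite linear combinations;
\item[(c)] if $U^i$ is $\F$-measurable, then $(G_j\bs u^i_j)_j$ is delocalized;
\item[(d)] if $(\bs u^i_j)_j$ is delocalized, then $W^i=0$.
\end{enumerate}
\end{prop}

\paragraph*{Reduction to one value of $\mu$.}
Fix $\mu_0\le-2K$. For a $1$-regular $G$ and $\sigma<2$, the matrix $B_0=\sigma G+\mu_0\bs 1\bs 1^T/n$ satisfies
\begin{equation}\label{eq:copos}
\langle\bs x,B_0\bs x\rangle\le\tfrac12\|\bs x\|_2^2\qquad(\bs x\ge0).
\end{equation}
A complementarity problem with a strictly copositive matrix is solvable \cite[Th.~3.8.5]{cps}. So \eqref{eq:LCP} has a solution for $B_0$, and every solution has $\|\bs x^*\|_2\le2$ by \eqref{eq:copos}. Positive solutions of \eqref{eq:LV} for $B_0$ obey $\frac d{dt}\bar x\le\bar x-\frac12\|\bs x\|_2^2\le\bar x-\frac12\bar x^2$. They are therefore global and, after a finite time,
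\begin{equation}\label{eq:apriori}
\bar x\le3,\qquad\int_s^t\|\bs x\|_2^2\le6(1+t-s).
\end{equation}
Other values of $\mu$ are reached by the classical change of time that relates LV and replicator equations \cite{hs}.

\begin{lem}\label{lem:mu}
Suppose that for $B_0$ equation \eqref{eq:LCP} has a unique solution $\bs x^*$, which is globally stable. Then the conclusion of Theorem \ref{th:main}(i) holds if $\mu<\mu_0+1/\bar x^*$, and that of (ii) holds if $\mu>\mu_0+1/\bar x^*$.
\end{lem}

\begin{proof}
Put $c=1-(\mu-\mu_0)\bar x^*$. A vector $\bs y$ solves \eqref{eq:LCP} for $\mu$ if and only if $\bs y=(b\bs 1+B_0\bs y)_+$ with $b=1+(\mu-\mu_0)\bar y$. Then $\bs y\ne0$, and $b>0$ by \eqref{eq:copos}. Hence the solutions are the vectors $b\bs x^*$ with $b>0$ and $bc=1$.

Let $\bs x(s)$ be a positive solution for $B_0$, and set
\begin{equation}\label{eq:time}
\psi(s)=\int_0^s\big(1-(\mu-\mu_0)\bar x\big),\qquad t(s)=\log\Big(1+\int_0^se^{\psi}\Big),\qquad\lambda=e^{t-\psi}.
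\end{equation}
Then $t'=1/\lambda$ and $\lambda'=1-\psi'\lambda$. It follows that $\bs y(t(s))=\lambda(s)\bs x(s)$ is the solution for $\mu$ with the same initial condition. Now $\psi'\to c$. If $c>0$, then $t\to\infty$ and $\lambda\to1/c$. If $c<0$, then $t$ stays bounded and $\lambda\to\infty$.
\end{proof}

\section{Rescaling a non-convergent solution}\label{sec:profiles}

In this section $n$ and $B_0$ are fixed, $\bs x^*$ is any solution of \eqref{eq:LCP} for $B_0$, and $\bs z=\bs 1+B_0\bs x^*$. We zoom in where a H\"older quotient is largest, as in Simon's proof of the Schauder estimates \cite{simon}. On long time scales the dynamics becomes a running maximum, a counterpart of the link between replicator averages and best replies \cite{hsv}.

\subsection{The response of one species}

Fix $\gamma=0.51$ and $\gamma'=0.52$. Let $\mathcal C$ be the space of continuous $V:(-\infty,1]\to\R$ with $V(t)=o(|t|^{\gamma'})$ at $-\infty$, normed by $\sup|V(t)|/(1+|t|)^{\gamma'}$. We use parameters $a,\kappa\ge0$ and $t_*\in[-\infty,0]$, where $t_*=-\infty$ unless $\kappa=0<a$.

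For $z>0$, let $\nu$ be the exponential law with mean $\kappa/z$, and set
$$
\M_zV(t)=\begin{cases}
\frac\kappa a\log\int e^{aV(t-r)/\kappa}\,\nu(dr)&a,\kappa>0,\\
\sup_{r\ge0}\big(V(t-r)-zr/a\big)&\kappa=0<a,\\
\int V(t-r)\,\nu(dr)&a=0<\kappa,\\
V(t)&a=\kappa=0.
\end{cases}
$$
If $\kappa>0$, then $U=\M_zV$ solves
\begin{equation}\label{eq:phi}
\dot U=\phi(V-U),\qquad\phi(y)=\frac za\big(e^{ay/\kappa}-1\big),
\end{equation}
with $\phi(y)=zy/\kappa$ if $a=0$. If $\kappa=0<a$, then $V\le U$, the function $U+zt/a$ is nondecreasing, and it is locally constant where $V<U$.

For $z<0$, set $\M_zV=0$ if $t_*=-\infty$, and otherwise
$$
\M_zV(t)=\max_{t_*\le s\le t\vee t_*}\big(V(s)+z(s-t_*)/a\big).
$$

\begin{lem}\label{lem:M}
The increments of $\M_zV$ depend continuously on $(z,a,\kappa,t_*,V)$ for $z\ne0$, provided $t_*$ is reset to $-\infty$ when the limit of $a$ is $0$. Moreover, $U=\M_zV$ satisfies, for $t_0<t_1\le1$,
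\begin{equation}\label{eq:dom}
|U(t_1)-U(t_0)|\le4M,\qquad M=\sup_{s\le t_1}\frac{|V(s)-V(t_0)|}{1+|s-t_0|/(t_1-t_0)}.
\end{equation}
\end{lem}

\begin{proof}
Let $z<0$. If $t_*\to-\infty$, the maximum is eventually constant on compact sets, because $V$ is sublinear. If $a\to0$ and $t_*$ has a finite limit, the maximum tends to $V(t_*)$. Continuity is clear otherwise. An increment of $U$ is at most the oscillation of $V$ on $[t_0,t_1]$, which gives \eqref{eq:dom}.

Let $z>0$. The map $\M_z$ is monotone. For $\kappa>0$ it sends an affine $V$ of slope $\ell>-z/a$ to $V-\phi^{-1}(\ell)$. Continuity follows from dominated convergence at $\kappa>0$, and from Laplace's method at $\kappa=0<a$. At $a=\kappa=0$, compare with affine functions, using $|V(t-r)-V(t)|\le\eps+C_\eps r$.

For \eqref{eq:dom} we may assume $a,\kappa>0$ and, by rescaling, $t_0=0$, $t_1=1$, $V(0)=0$. Since $V(s)\ge-M+Ms$ for $s\le0$, we have $U(0)\ge-M-\phi^{-1}(M)$. On $[0,1]$ we have $V\le2M$, so $\dot U\le M$ whenever $U\ge U(0)+3M$. Hence $U(1)\le U(0)+4M$. The lower bound is symmetric if $M<z/a$. Otherwise $\dot U\ge-z/a\ge-M$.
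\end{proof}

\subsection{Construction of a profile}

A \emph{profile} consists of parameters $(a,\kappa,t_*)$ and a path $\bs U:(-\infty,1]\to\R^n$, constant on $(-\infty,t_*]$, with the following properties, where $\bs V=B_0\bs U$.
\begin{itemize}
\item[(P1)] $\bs U(0)=0$, $\|\bs U(1)\|_2=1$, and $\|\bs U(t)-\bs U(s)\|_2\le2|t-s|^\gamma$.
\item[(P2)] Each pair $(U_k,V_k)$ satisfies \eqref{eq:dom}, and $U_k-\M_{z_k}V_k$ is constant if $z_k\ne0$.
\item[(P3)] Either $a=\kappa=0$, or else $a>0$, $\bs U$ is locally absolutely continuous, and $\bs x=\bs x^*+a\dot{\bs U}$ satisfies $\bs x\ge0$, $\bar x\le3$ and $\int_s^t\|\bs x\|_2^2\le6(\kappa+t-s)$.
\end{itemize}

\begin{prop}\label{prop:profile}
Suppose that, for $B_0$, equation \eqref{eq:LCP} has a second solution or some positive solution $\bs x(t)$ does not converge to $\bs x^*$. Then a profile exists. If, in the second case, $\frac1t\int_0^t\bs x\to\bs x^*$, then one can take $t_*=-\infty$.
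\end{prop}

\begin{proof}
A second solution $\bs x'$ gives the profile $\bs U(t)=t_+(\bs x'-\bs x^*)/a$, with $a=\|\bs x'-\bs x^*\|_2$ and $\kappa=t_*=0$.

Now let $\bs x(t)\not\to\bs x^*$, and shift time so that \eqref{eq:apriori} holds for $t\ge0$. Constants may depend on $n$ and on the solution. Put $\bs X(t)=\int_0^t\bs x$, $\bs U=\bs X-t\bs x^*$ and $\bs V=B_0\bs U$, and extend $\bs U$ by $0$ to $t<0$. Since $\dot x_k=x_k(z_k+\dot V_k-x_k)$,
\begin{equation}\label{eq:explicit}
e^{X_k(t)}=1+x_k(0)\int_0^te^{z_ks+V_k(s)}\,ds.
\end{equation}
For an interval $[s_0,s_0+L]$ on which $\bs U$ has a nonzero increment, define
\begin{equation}\label{eq:zoom}
a=\frac{\|\bs U(s_0+L)-\bs U(s_0)\|_2}{L},\qquad\hat{\bs U}(t)=\frac{\bs U(s_0+Lt)-\bs U(s_0)}{aL}.
\end{equation}
Let $\rho_T$ be the $\gamma$-H\"older constant of the Lipschitz function $\bs U$ on $[0,T]$.

\emph{Case 1: $\rho_T\to\infty$.} Choose an interval attaining $\rho_T$. Then $a\le C$ and $\rho_T=aL^{1-\gamma}$, so $L\to\infty$ and $\log L=o(aL)$. If $z_k\neq0$, then $|V_k(t)-V_k(s)|\le|z_k||t-s|/2$ for $s,t\in[0,T]$ with $|t-s|\ge CL$. The exponent in \eqref{eq:explicit} is also Lipschitz. Hence
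$$
\Big|X_k(t)-\max_{0\le s\le t}\big(z_ks+V_k(s)\big)\Big|\le\log L+C\qquad(0\le t\le T).
$$
So the increments of $\hat U_k$ are those of $\M_{z_k}\hat V_k$ up to $o(1)$, for the parameters $(a,0,-s_0/L)$. If $z_k=0$, formula \eqref{eq:explicit} started at time $t_0$ gives
$$
0\le U_k(t_1)-U_k(t_0)\le\log\big(1+C(t_1-t_0)\big)+\max_{[t_0,t_1]}V_k-V_k(t_0).
$$
Let $T\to\infty$ along a subsequence. By the Arzel\`a--Ascoli theorem, Lemma \ref{lem:M} and \eqref{eq:apriori}, $\hat{\bs U}$ converges in $\mathcal C^n$ to a profile with $\kappa=0$. If $\bs U(t)=o(t)$ and $s_0/L$ stays bounded, then $a\to0$. Thus $t_*=-\infty$ whenever $\bs U(t)=o(t)$.

\emph{Case 2: $\rho_T$ is bounded.} Choose $t_j\to\infty$ such that $\bs x(t_j+\cdot)$ converges to a solution on $\R$ that differs from $\bs x^*$ at time $0$. From now on $\bs x$, $\bs U=\int_0^\cdot(\bs x-\bs x^*)$ and $\bs V$ refer to this limit. The H\"older constant $\rho$ of $\bs U$ on $\R$ is finite and positive. By \eqref{eq:explicit} and dominated convergence, $U_k=0$ if $z_k<0$, and $U_k(t)-\log\int_0^\infty e^{-z_kr+V_k(t-r)}dr$ is constant if $z_k>0$.

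If $z_k=0$ and $x_k\not\equiv0$, then $(e^{V_k}/x_k)'=e^{V_k}$. With $M$ as in \eqref{eq:dom},
$$
\frac1{x_k(t_0)}\ge\int_{-\infty}^{t_0}e^{V_k-V_k(t_0)}\ge\frac{(t_1-t_0)e^{-M}}M .
$$
Then \eqref{eq:explicit} gives $0\le U_k(t_1)-U_k(t_0)\le\log(1+Me^{3M})\le4M$.

Finally, choose an interval with H\"older quotient at least $\rho/2$. Then \eqref{eq:zoom} is a profile with $\kappa=1/L$ and $t_*=-\infty$.
\end{proof}

\section{Absence of profiles in large dimension}\label{sec:rigidity}

\begin{prop}\label{prop:rigid}
Fix $\mu_0\le-2K$. Let $G_j$ be $j$-regular, let $\sigma_j\to\sigma\in(0,\sqrt2)$, and let $\bs x_j^*$ solve \eqref{eq:LCP} for the corresponding matrix $B_0$. Then $\mu_0+1/\bar x_j^*\to\mu_c(1/\sigma)$. For large $j$ there is no profile with $t_*=-\infty$. If $\sigma\le1$, then for large $j$ there is no profile at all.
\end{prop}

The proof occupies Sections \ref{sec:static}--\ref{sec:ancient}. We pass to subsequences freely. Apply Proposition \ref{prop:rmt} to $\bs x^*_j$ together with, if profiles $\bs U_j$ exist, the vectors $\bs U_j(t)$ for rational $t\le1$. All widths refer to the resulting $\sigma$-field $\F$.

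\subsection{The equilibrium is Gaussian}\label{sec:static}

Let $z$ be the limit of $\bs z_j$, so that $x=z_+$ is the limit of $\bs x_j^*$. Put $\tau=\|x\|_2$ and $b=1+\mu_0\E x$. We claim that $\w(x)=0$, and may assume $\tau>0$. By (a) and (b),
\begin{equation}\label{eq:static}
\|z-\zeta\|_2\le\sigma\w(x),\qquad\zeta=b+\sigma W^*+\sigma\tau g,
\end{equation}
where $g$ and $W^*$ are independent and $\F$-measurable. Let $g'$ attain $\w(x)$, and put $c=\E[gx]$ and $\rho=(c^2+\w(x)^2)^{1/2}$. Then $\rho=\E[\tilde gx]$ for a standard Gaussian linear combination $\tilde g$ of $g$ and $g'$. Since $x\ge0$, we get $\rho\le\tau/\sqrt2$.

Replacing $g$ by $\tilde g$ does not change the law of $\zeta$. Therefore $\E[x\zeta]+\sigma\tau(\rho-c)\le\tau\|\zeta_+\|_2$. The pointwise bound $(z-\zeta)^2\ge x^2-2x\zeta+\zeta_+^2$ now yields
$$
\sigma^2\w(x)^2\ge(\tau-\|\zeta_+\|_2)^2+2\sigma\tau(\rho-c)\ge\sqrt2\,\sigma(\rho^2-c^2)=\sqrt2\,\sigma\,\w(x)^2 .
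$$
As $\sigma<\sqrt2$, the claim follows.

By (c), $\bs z_j$ is delocalized, hence so is $\bs x^*_j$, and $W^*=0$ by (d). Also $\tau=\lim\|\bs x_j^*\|_2>0$, because $(I-B_0)\bs x_j^*\ge\bs 1$. Thus \eqref{eq:static} gives $z=\sigma\tau(\delta+g)$ with $\delta=b/(\sigma\tau)$, and the identity $\tau=\|z_+\|_2$ says $\E(\delta+g)_+^2=\sigma^{-2}$. Consequently $\mu_0+1/\bar x^*_j\to b/\E x=\mu_c(1/\sigma)$.

Let $\Sur=\{z>0\}\in\F$ and $p=\PP(\Sur)$. Since $\delta>0$ and $\E(\delta+g)_+^2=p+\delta\,\E(\delta+g)_+$,
\begin{equation}\label{eq:theta}
\theta:=\sigma\sqrt p<1,\qquad\E[g^21_\Sur]=p-\delta\Phi'(\delta)\le p .
\end{equation}

\subsection{The limiting process}

Suppose that profiles exist, with parameters $(a_j,\kappa_j,t_{*j})$. Since $\gamma>1/2$, Kolmogorov's chaining argument shows that a continuous process with $\|V(t)-V(s)\|_2\le C|t-s|^\gamma$ satisfies
\begin{equation}\label{eq:kolm}
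\Big\|\sup_{s,t\in J}|V(t)-V(s)|\Big\|_2\le C'|J|^\gamma
\end{equation}
on every interval $J$. Such a process is therefore approximated in $L^2(\mathcal C)$ by its linear interpolation of mesh $h$ on $[-T,1]$, extended by a constant, with error $O(T^{1/2}h^{\gamma-1/2}+T^{\gamma-\gamma'})$.

It follows that $(\bs z_j,\bs U_j,\bs V_j)$ converges in law in $\R\times\mathcal C^2$ to $(z,U,V)$, where $V=\sigma H+\mu_0\E U$. Put $E=\sigma(H-Z-W)$. By (b), $E(0)=0$ and
\begin{equation}\label{eq:E}
\|E(t)-E(s)\|_2\le\sigma\,\w\big(U(t)-U(s)\big).
\end{equation}
So $E$ extends to real times. The processes $U,V,E$ satisfy \eqref{eq:kolm}, and $V^0=V-E$ is $\F$-measurable.

If $U$ is $\F$-measurable, then $\bs V_j(t)$ is delocalized for rational $t$, by (c). By the approximation above, so is the $\mathcal C$-norm of $\bs V_j$. By \eqref{eq:dom}, so is $\bs U_j(t)$. Using (d) and (P1), we obtain
\begin{equation}\label{eq:key}
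U\text{ is $\F$-measurable}\quad\Longrightarrow\quad\|U(1)\|_2=1\ \text{ and }\ V=\sigma Z+\mu_0\E U .
\end{equation}
It therefore suffices to prove $U=0$, which contradicts \eqref{eq:key}.

\paragraph*{Unbounded parameters.}
If $a_j\to\infty$, then $\|\bs U_j(t)\|_1\le5|t|/a_j$ by (P3), so $U=0$. Suppose $a_j$ is bounded and $\kappa_j\to\infty$. The coordinates with $z_k<0$ vanish. For those with $z_k>0$, \eqref{eq:phi} gives
$$
\dot U_k(t)-\dot U_k(0)=\frac{x_k(0)}{a_j}\Big(e^{a_j(V_k(t)-U_k(t))/\kappa_j}-1\Big).
$$
This tends to $0$ in probability, locally uniformly in $t$. So $U$ is linear and belongs to $\mathcal C$, which forces $U=0$.

\paragraph*{Bounded parameters.}
We may now assume that the parameters converge to $(a,\kappa,t_*)$, with the convention of Lemma \ref{lem:M}. As $z\ne0$ a.s., that lemma shows that $U-\M_zV$ is constant in time. In particular, $E=0$ implies that $U$ is $\F$-measurable.

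If $a>0$, then (P3) and \eqref{eq:E} show that $U,V,E$ belong to $H^1_{\rm loc}((-\infty,1];L^2)$. If $a=0$, then $\M_z$ is linear and commutes with translations. In that case we replace all processes by their averages over $[t-h,t]$, for an arbitrary $h>0$. This preserves \eqref{eq:kolm} and the relation between $U$ and $V$, and a process is constant if all these averages are. In both cases
\begin{equation}\label{eq:D}
D(t):=\|\dot E(t)\|_2\le\sigma\,\w(\dot U(t))\qquad\text{for a.e. }t.
\end{equation}

\subsection{Finite starting time}\label{sec:finite}

Let $t_*>-\infty$, so that $\kappa=0<a$. Here we assume $\sigma\le1$. For $t\ge t_*$, the function $z_+(t-t_*)/a+U(t)-U(t_*)$ is the running maximum of $z(t-t_*)/a+V(t)-V(t_*)$. Let $Y\le0$ be the second function minus the first. Then
$$
Y(t_*)=0,\qquad\dot Y=\dot V-z_-/a-\dot U,\qquad\dot U\ge-z_+/a,
$$
with equality in the last relation when $Y<0$. Thus $Y$ and $\dot U$ are comonotone. By Lemma \ref{lem:width} and \eqref{eq:D},
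$$
\w(Y(t))+\int_{t_*}^t\w(\dot U)\le\int_{t_*}^t\w(\dot E)\le\int_{t_*}^tD\le\int_{t_*}^t\w(\dot U).
$$
Hence $Y$ is $\F$-measurable and, by (W2), $\dot E$ is conditionally $N(0,D^2)$. But $\dot E-\dot U$ is then $\F$-measurable, so $\dot E$ is conditionally bounded below. Therefore $E=0$, and \eqref{eq:key} applies.

The function $-z_+Y/a\ge0$ vanishes at $t_*$ and has derivative $\dot U\dot Y$ a.e. Using $\|\dot Z\|_2=\|\dot U\|_2$, $\sigma\le1$ and $\mu_0\le0$, we get
$$
0\le\int_{t_*}^1\E[\dot U\dot Y]\le-\int_{t_*}^1\Big(\tfrac12\|\dot U-\sigma\dot Z\|_2^2+\tfrac1a\E[z_-\dot U]\Big).
$$
Since $\dot U\ge0$ on $\{z<0\}$, both terms vanish. So $\dot U(t)$ is Gaussian and vanishes with positive probability. Hence $U=0$.

\subsection{Infinite past}\label{sec:ancient}

Let $t_*=-\infty$ and $\sigma<\sqrt2$. Then $U=0$ outside $\Sur$. Put
$$
Y=1_\Sur(V-\M_zV),\qquad Y^0=1_\Sur(V^0-\M_zV^0).
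$$
We have $\dot Y=1_\Sur\dot V-\dot U$, and $Y,\dot U$ are comonotone by \eqref{eq:phi} and the sentence following it. Lemma \ref{lem:width}, (W2) and \eqref{eq:D} give
\begin{equation}\label{eq:budget}
(1-\theta)\int_{t_0}^{t_1}D\le\sigma\,\w\big(Y(t_0)-Y(t_1)\big).
\end{equation}
By \eqref{eq:dom} and \eqref{eq:kolm}, the increments of $Y$ and $Y^0$ over a time $T$ have $L^2$ norm at most $CT^\gamma$. So $\Xi(T)=\sup_{t\le1}\int_{t-T}^tD$ is at most $CT^\gamma$.

\paragraph*{Loss of memory.}
Define
$$
M_t=\sup_{r\ge0}\frac{|V(t-r)-V(t)|\vee|V^0(t-r)-V^0(t)|}{(1+r)^{\gamma'}}
$$
and, on $\Sur$,
$$
R_t=1+\Big(\frac{(8a+2\kappa+1)(1+M_t)}z\Big)^{1/(1-\gamma')}.
$$
By \eqref{eq:kolm}, $\|M_t\|_2\le C$. The density of $z$ is bounded. Distinguishing whether $z<r^{-0.32}$ and using Chebyshev's inequality, we find
\begin{equation}\label{eq:tail}
\PP(\Sur,\ R_t\ge r)\le C(1+r)^{-0.32}.
\end{equation}
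For $r\ge R_t$ we have $aM_t(1+r)^{\gamma'}\le zr/4$ and $zr\ge2\kappa\sqrt r$. We claim that, on $\Sur$,
\begin{align}
|Y(t)-Y^0(t)|&\le\int_0^\infty|\dot E(t-r)|\big(1_{r\le R_t}+2e^{-\sqrt r}\big)dr,\label{eq:memory}\\
|Y(t)|&\le CM_tR_t^{\gamma'}.\label{eq:depth}
\end{align}
If $a=\kappa=0$ there is nothing to prove. If $\kappa=0<a$, both bounds hold because the suprema defining $\M_z$ are attained in $[0,R_t]$.

Let $\kappa>0$, and let $\tilde V$ be a convex combination of $V$, $V^0$ and $0$. The derivative of $\M_z(\cdot)(t)$ at $\tilde V$ is $f\mapsto\int f(t-r)\pi(dr)$, where $\pi$ is the probability measure proportional to $e^{a(\tilde V(t-r)-\tilde V(t))/\kappa}\nu(dr)$. By Jensen's inequality, the normalizing constant is at least $\exp(-aM_t(1+\kappa/z)^{\gamma'}/\kappa)$, which is at least $e^{-zr/(4\kappa)}$ for $r\ge R_t$. For such $r$ we get $\pi((r,\infty))\le\frac43e^{-zr/(2\kappa)}\le2e^{-\sqrt r}$. Integrating the derivative from $V^0$ to $V$ gives \eqref{eq:memory}, and from $0$ to $V$ gives \eqref{eq:depth}.

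\paragraph*{The error $E$ vanishes.}
Take $q=32/31$. H\"older's inequality and \eqref{eq:tail} give $\|\xi1_{\Sur,R_t\ge r}\|_q\le C(1+r)^{-0.15}\|\xi\|_2$. In \eqref{eq:budget} we may replace $Y$ by $Y-Y^0$, since $Y^0$ is $\F$-measurable. Use the $L^2$ bound on increments where $R_{t_0}\vee R_{t_1}>L$, and \eqref{eq:memory} elsewhere. For $T,L\ge1$ this gives
$$
\Xi(T)\le CT^\gamma L^{-0.15}+C\sup_{t\le1}\int_0^LD(t-r)(1+r)^{-0.15}dr+C .
$$
Suppose $\Xi(T)\le CT^\beta$ for $T\ge1$, with $\beta>0.15$. Then the integral is $O(L^{\beta-0.15})$, and the choice $L=T^{\gamma/\beta}$ replaces $\beta$ by $\gamma(1-0.15/\beta)$. Starting from $0.51$, we obtain successively the admissible exponents $0.36$, $0.3$, $0.255$, $0.21$ and $0.146$. The last is below $0.15$, so \eqref{eq:memory} shows that $\|Y(t)-Y^0(t)\|_q$ is bounded.

Now apply the second form of Lemma \ref{lem:width} to $Y-Y^0(t_0)$:
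$$
(1-\theta)\int_{t_0}^1D\le C\|Y(t_0)-Y^0(t_0)\|_q\le C\int_0^\infty D(t_0-r)(1+r)^{-0.15}dr .
$$
The right side is bounded, so $D$ is integrable on $(-\infty,1]$. The right side then tends to $0$ as $t_0\to-\infty$. Hence $E=0$, and \eqref{eq:key} applies.

\paragraph*{The process $U$ vanishes.}
The pair $(\dot Z(t),g)$ is centered Gaussian. So \eqref{eq:theta} gives $\E[\dot Z^21_\Sur]\le p\|\dot Z\|_2^2=p\|\dot U\|_2^2$, and therefore
\begin{equation}\label{eq:dissip}
\E[\dot U(\dot V-\dot U)]\le-(1-\theta)\|\dot U\|_2^2 .
\end{equation}
Define Volterra's function $\mathcal V\ge0$ on $\Sur$ by $\mathcal V=\int_0^Y\phi$ if $\kappa>0$, by $\mathcal V=-zY/a$ if $\kappa=0<a$, and by $\mathcal V=0$ if $a=\kappa=0$. Set $\mathcal V=0$ outside $\Sur$. In all cases $\dot{\mathcal V}=\dot U(\dot V-\dot U)$ a.e.

Since $V$ is now Gaussian, all moments of $M_t$ are bounded uniformly in $t$. If $a>0$, then $\mathcal V=(\kappa\dot U-zY)/a$, and \eqref{eq:depth} gives $z|Y|\le C(1+M_t)^3(z+z^{-1/12})$. If $a=0<\kappa$, then $\mathcal V=zY^2/(2\kappa)$ and $|Y|\le M_t(1+\kappa/z)^{\gamma'}$. In both cases H\"older's inequality gives $\int_{t-1}^t\E\mathcal V\le C$. Together with \eqref{eq:dissip}, this shows that $\dot U$, and hence $\dot V$, belongs to $L^2((-\infty,1];L^2)$.

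Almost surely $U(t)=o(|t|)$. If $\kappa>0$, then $\dot U=\phi(Y)$ tends to $0$ along a sequence $t\to-\infty$. If $\kappa=0$, then $Y$ vanishes along such a sequence, since otherwise $\dot U=-z/a$ on a half-line. Thus $\liminf_{t\to-\infty}\mathcal V=0$, and $\int_{-\infty}^1\dot U(\dot V-\dot U)=\mathcal V(1)\ge0$ a.s. Taking expectations and using \eqref{eq:dissip} gives $\dot U=0$. Proposition \ref{prop:rigid} is proved. \qed

\subsection{Proof of the theorems}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\mu_0=-2K$. Call $\sigma$ good if, for some $j$, no $j$-regular matrix admits a profile around any solution of \eqref{eq:LCP}. By Proposition \ref{prop:rigid}, every $\sigma\le1$ is good, and no sequence of values that are not good can converge to $1$. So all $\sigma<\sigma_0$ are good, for some $\sigma_0\in(1,\sqrt2]$. Put $\alpha_0=1/\sigma_0$.

For $\alpha>\alpha_0$, Propositions \ref{prop:rmt} and \ref{prop:profile} show that the hypothesis of Lemma \ref{lem:mu} holds a.s.\ eventually. By Proposition \ref{prop:rigid}, the threshold in that lemma converges a.s.\ to $\mu_c(\alpha)$.
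\end{proof}

\begin{proof}[Proof of Theorem \ref{th:avg}]
Take $\mu_0=\min(\mu,-2K)$. A.s.\ eventually there is no profile with $t_*=-\infty$. Let $\bs y$ be a positive solution for $\mu$ whose time averages converge to $\bs\xi$, and let $\bs x$ be the solution for $B_0$ with the same initial condition. In \eqref{eq:time} we have $\int_0^s\bs x=\int_0^t\bs y$. Exchanging the roles of $\mu$ and $\mu_0$ there shows that $s/t\to b=1+(\mu-\mu_0)\bar\xi\ge1$. So the averages of $\bs x$ converge to $\bs x^*=\bs\xi/b$.

Next, $s^{-1}\log x_k(s)\to1-x_k^*+(B_0\bs x^*)_k$. This limit is nonpositive because $\bs x$ is bounded, and $x_k^*=0$ if it is negative. So $\bs x^*$ solves \eqref{eq:LCP} for $B_0$, and $\bs x\to\bs x^*$ by Proposition \ref{prop:profile}. Finally $\psi'\to1/b>0$ in \eqref{eq:time}, so $\bs y$ converges.
\end{proof}

\section{Discussion}

For $\alpha>\alpha_0$ and $\mu\ne\mu_c(\alpha)$, Theorem \ref{th:main} determines the fate of every positive solution. We do not prove global stability for $1/\sqrt2<\alpha\le\alpha_0$. The assumption $\sigma\le1$ enters only in Section \ref{sec:finite}, which deals with motion on a time scale comparable to the age of the system, as occurs near a heteroclinic cycle. Extending that step to $\sigma<\sqrt2$ would give $\alpha_0=1/\sqrt2$.

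The argument uses compactness, so it gives neither a value of $\alpha_0$ nor a rate of convergence. It establishes global attraction, which is the notion of stability in \cite{cmn}, and we make no claim about Lyapunov stability. Unlike the Takeuchi--Adachi criterion, it uses the equality of the growth rates, through Lemma \ref{lem:mu}. Unequal growth rates and the correlated model of \cite{cen} are natural next cases.

\begin{thebibliography}{99}
\bibitem{tour} I. Akjouj, M. Barbier, M. Clenet, W. Hachem, M. Ma\"ida, F. Massol, J. Najim, V. C. Tran. Complex systems in ecology: a guided tour with large Lotka-Volterra models and random matrices. arXiv:2212.06136.
\bibitem{ahmn} I. Akjouj, W. Hachem, M. Ma\"ida, J. Najim. Equilibria of large random Lotka-Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820.
\bibitem{bs} \'A. Backhausz, B. Szegedy. Action convergence of operators and graphs. arXiv:1811.00626.
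\bibitem{bunin} G. Bunin. Ecological communities with Lotka-Volterra dynamics. \emph{Phys. Rev. E} 95, 2017.
\bibitem{cen} M. Clenet, H. El Ferchichi, J. Najim. Equilibrium in a large Lotka-Volterra system with pairwise correlated interactions. arXiv:2205.15591.
\bibitem{cmn} M. Clenet, F. Massol, J. Najim. Equilibrium and surviving species in a large Lotka-Volterra system of differential equations. arXiv:2205.00735.
\bibitem{cps} R. Cottle, J.-S. Pang, R. Stone. \emph{The Linear Complementarity Problem}. SIAM, 2009.
\bibitem{galla} T. Galla. Dynamically evolved community size and stability of random Lotka-Volterra ecosystems. arXiv:1808.06660.
\bibitem{gg} S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A} 31, 1998.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
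\bibitem{ghn} M.-Y. Gueddari, W. Hachem, J. Najim. Elliptic Approximate Message Passing and an application to theoretical ecology. arXiv:2402.08271.
\bibitem{hachem} W. Hachem. Approximate Message Passing for sparse matrices with application to the equilibria of large ecological Lotka-Volterra systems. arXiv:2302.09847.
\bibitem{hs} J. Hofbauer, K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{hsv} J. Hofbauer, S. Sorin, Y. Viossat. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{matrixgordon} \emph{A Matrix Gordon Inequality for Non-Convex Min-Max Problems via Nested Gibbs Measures}. arXiv:2612.20278.
\bibitem{may} R. M. May. Will a large complex system be stable? \emph{Nature} 238, 1972.
\bibitem{mourrat} J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. arXiv:2010.09114.
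\bibitem{panchenko} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
\bibitem{rusch} L. R\"uschendorf. Law invariant convex risk measures for portfolio vectors. \emph{Statist. Decisions} 24, 2006.
\bibitem{simon} L. Simon. Schauder estimates by scaling. \emph{Calc. Var. PDE} 5, 1997.
\bibitem{ta} Y. Takeuchi, N. Adachi. The existence of globally stable equilibria of ecosystems of the generalized Volterra type. \emph{J. Math. Biol.} 10, 1980.
\bibitem{talagrand} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
\bibitem{ybk} Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78, 1988.
\end{thebibliography}

\appendix

\section{The comparison inequality for Gaussian entries}

As in \cite{bs}, we describe a matrix by the joint empirical laws of vectors and their images. Let $\K_\eps$ be the set of laws of triples $(U,H,s)$ of finite-dimensional random vectors with the following property. On an extension of the space there is a centered Gaussian vector $Z$, independent of $s$, with $\E ZZ^T=\E UU^T$ and
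$$
\|c\cdot(H-Z)\|_2\le\w(c\cdot U\mid Z,s)+\eps|c|\qquad\text{for all }c .
$$

\begin{prop}\label{prop:gauss}
Let $A$ be Gaussian, $m\ge1$ and $\eps>0$. There is $c_0>0$ such that, for large $n$ and every deterministic $s:[n]\to[m]$, the following holds with probability at least $1-e^{-c_0n}$. For all $U\in\R^{n\times m}$ with $U^TU=nI$, the law of $(U,GU,s)$ belongs to $\K_\eps$.
\end{prop}

With several columns, Gordon's interpolation produces a term of unknown sign, which comes from the antisymmetric part of the overlap matrix. Panchenko \cite{panchenko} showed that the Ghirlanda--Guerra identities \cite{gg} make overlaps symmetric, and \cite{matrixgordon} uses this mechanism for a matrix min-max inequality. We give a direct proof of the form that we need. Working at a contact point is an idea of Mourrat \cite{mourrat}, and Step 3 adapts the proof of Talagrand's positivity principle \cite{talagrand}.

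\begin{proof}
\emph{Step 1: discretization.} Call $(U,V)$ bad if $U^TU=nI$, $\|V\|\le3\sqrt n$, and the law of $(U,V,s)$ is not in $\K_\eps$. We may assume that bad pairs exist. Let $c_1,\dots,c_N$ be an $\eps/10$-net of the unit sphere of $\R^m$. For a bad pair and any standard Gaussian vector $Z$ independent of $s$, on an extension of $[n]$,
\begin{equation}\label{eq:bad}
\max_i\big(\|Vc_i-c_i\cdot Z\|_2-\w(Uc_i\mid Z,s)\big)>\eps/2,
\end{equation}
because the expression in parentheses is $5$-Lipschitz in $c_i$. Let $\N$ be an $\eps\sqrt n/100$-net of the bad pairs in spectral norm, made of bad pairs, with $|\N|\le e^{Cn}$. Put $\Theta=\min_\N\max_i\|(V-GU)c_i\|_2$.

We show that $\E\Theta\ge\eps/4$ for large $n$. This suffices. Indeed $\Theta$ is $n^{-1/2}$-Lipschitz in $A$, so outside an exponentially unlikely event we have $\Theta>\eps/8$ and $\|G\|\le3$. A bad pair $(U,GU)$ would then give $\Theta\le\eps/25$.

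\emph{Step 2: interpolation.} Let $t\in[0,1]$, and let $\Gamma$ be an $N\times N$ positive semidefinite matrix with $\Gamma_{ii}\le t$. Take a standard Gaussian $n\times m$ matrix $\mathbf Z$, and a matrix with columns $\bs g_1,\dots,\bs g_N$ and i.i.d.\ $N(0,\Gamma)$ rows, independent of each other and of $G$. For $(U,V)\in\N$ set
$$
\bs u_i=Uc_i,\quad\bs d_i=(V-\sqrt{1-t}\,GU-\sqrt t\,\mathbf Z)c_i,\quad\Sigma_{il}=\langle\bs d_i,\bs d_l\rangle,\quad b_i=\langle\bs g_i,\bs u_i\rangle,
$$
$$
\Psi=\log\sum_i\exp\Big(\beta\big(\sqrt{\Sigma_{ii}+\eps^2/64}-b_i\big)\Big).
$$
The overlap of two elements of $\N$ is $R_{il}=\langle\bs u_i,\bs u'_l\rangle$. It equals $Q_{il}=c_i\cdot c_l$ when they coincide. The kernels
$$
K_1=\tr RR^T,\qquad K_2=(\tr R)^2+\tr R^2,\qquad K_3=(\tr R)^2
$$
are positive semidefinite, being scalar products of tensors, and $\|R-R^T\|_F^2=2(K_1-K_2+K_3)$. For each monomial in $K_1,K_2,K_3$, take an independent centered Gaussian field on $\N$, with variance $1/n$ and covariance proportional to that monomial. Enumerate these fields, the $\Sigma_{il}$ and the $b_i$ as $O_1,O_2,\dots$. We have $\E\max_\N O_r^2\le C_0^2$, uniformly in all parameters.

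For $x\in[1,3]^{\mathbb N}$ and $0<\eta<1$, define
$$
\mathcal H=n\Big(-\Psi+\eta\sum_r2^{-r}x_rO_r\Big),\qquad f=\frac1n\log\sum_\N e^{\mathcal H},\qquad F(t,\Gamma,x)=\E f .
$$
The Gaussian Poincar\'e inequality gives $\operatorname{var}f=O(1/n)$. Choose $(t,\Gamma,x)$ maximizing
$$
F(t,\Gamma,x)+t-2C_0\eta\sum_r2^{-r}(x_r-2)^2 .
$$
We claim that $t=1$ for large $n$, if $\eta$ is small enough given $\beta$.

Assume the claim. The empirical law of the rows of $(\mathbf Z,\bs g_1,\dots,\bs g_N)$ can be transported to its Gaussian law within each level set of $s$, at expected total $L^2$ cost $o(1)$, uniformly in $\Gamma$ and $s$. The resulting Gaussian copy of $\bs g_i$ is independent of $(Z,s)$ and has variance at most $1$. So $b_i\le\w(\bs u_i\mid Z,s)+o(1)$, and \eqref{eq:bad} gives $\E\min_\N\Psi\ge\beta(\eps/2-o(1))$. Comparing the maximizer with the point $t=0$, $\Gamma=0$, $x_r\equiv2$, we get
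$$
-\beta(\E\Theta+\eps/8)\le-\beta(\eps/2-o(1))+C',
$$
with $C'$ independent of $\beta$. A large $\beta$ gives $\E\Theta\ge\eps/4$. It remains to prove the claim.

\emph{Step 3: overlaps at the maximizer.} Write $\mathbf E,\mathbf P$ for the average over the disorder and over independent replicas from the Gibbs measure of $\mathcal H$. Since $|\partial_{x_r}F|\le C_0\eta2^{-r}$, the maximizer has $|x_r-2|\le1/4$. So, varying only $x_r$, we have $F(x_r+h)+F(x_r-h)-2F(x_r)\le Ch^2$ for $0<h\le1/2$.

The Gibbs mass of $\{\eta2^{-r}O_r\ge y\}$ is at most $\exp n(f(x_r+h)-f(x_r)-hy)$. This tends to $0$ in probability for $y=(F(x_r+h)-F(x_r))/h+h$. The lower tail is treated in the same way, and the two thresholds differ by $O(h)$. Hence
\begin{equation}\label{eq:conc}
\mathbf E|O_r-\mathbf EO_r|\to0\qquad\text{for each }r.
\end{equation}
Let $\chi$ be a bounded function of the overlaps of $k$ replicas, and let $\mathsf K$ be a monomial. Gaussian integration by parts and \eqref{eq:conc} give
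$$
k\,\mathbf E[\chi\mathsf K^{1,k+1}]=\mathbf E\chi\ \mathbf E\mathsf K^{1,2}+\sum_{l=2}^k\mathbf E[\chi\mathsf K^{1,l}]+o(1).
$$
Pass to a limit in law of the bounded array $\omega^{l,l'}=\|R^{l,l'}-(R^{l,l'})^T\|_F^2$. The identity then holds exactly for polynomials, and hence for bounded measurable functions, of $\omega$. Fix $\eps'>0$ and let $p_k=\mathbf P(\omega^{1,l}>\eps'\text{ for }2\le l\le k)$. We get $p_{k+1}=p_k(k-1+p_2)/k$, so $kp_k\to\infty$ if $p_2>0$.

By exchangeability, $kp_k$ is at most the largest size of a family of replicas with pairwise $\omega>\eps'$. This size is bounded independently of $n$. Otherwise Ramsey's theorem gives $\eps''>0$ and arbitrarily large families, of size $M$, with fixed $i,l$ such that $R^{v,v'}_{il}-R^{v,v'}_{li}\ge\eps''$ for all $v<v'$. Hilbert's inequality then yields the impossible bound
$$
\eps''M(\log M-1)\le\sum_{v\ne v'}\frac{\langle\bs u_i^v,\bs u_l^{v'}\rangle}{v'-v}\le\pi M .
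$$
So $p_2=0$. This proves $\mathbf E\|R-R^T\|_F^2\to0$.

\emph{Step 4: proof of the claim.} Write $\nabla_{\bs d_i}\mathcal H=\bs Y_i$ and $\nabla_{\bs g_i}\mathcal H=\lambda_i\bs u_i$. The $\lambda_i$ are bounded Lipschitz functions of $(\Sigma,b)$. Moreover,
$$
\bs Y_i=-\lambda_i\bs d_i\big/\sqrt{\Sigma_{ii}+\eps^2/64}
$$
up to an error of norm $O(\eta\max_l\|\bs d_l\|_2)$. Let
$$
\Lambda_{il}=\mathbf E\Sigma_{il}\big/\sqrt{(\mathbf E\Sigma_{ii}+\eps^2/64)(\mathbf E\Sigma_{ll}+\eps^2/64)} .
$$
If $t<1$, then $(1,\Lambda)$ is an admissible direction for $(t,\Gamma)$. By maximality, the derivative $F'$ in this direction is at most $-1$.

On the other hand, the covariance of the fields $\bs d_i$ is $(1-t)R+tQ$, whose derivative vanishes for coinciding replicas. Gaussian interpolation gives
$$
F'=\frac12\mathbf E\sum_{i,l}\Big(\Lambda_{il}(\lambda_i\lambda_lQ_{il}-\lambda_i\lambda_l'R_{il})-(Q-R)_{il}\langle\bs Y_i,\bs Y_l'\rangle\Big)+O(1/n).
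$$
By \eqref{eq:conc} for $\Sigma$ and $b$, this equals $\frac12\mathbf E\sum_{i,l}(Q-R)_{il}P_{il}+O_\beta(\eta)+o(1)$, where
$$
P_{il}=\tfrac12\langle\bs Y_i,\bs Y_l\rangle+\tfrac12\langle\bs Y'_i,\bs Y'_l\rangle-\langle\bs Y_i,\bs Y'_l\rangle .
$$
The symmetric parts of $Q-R$ and $P$ are half the Gram matrices of $(\bs u_i-\bs u_i')$ and $(\bs Y_i-\bs Y_i')$, so their contribution is nonnegative. The antisymmetric parts contribute $o(1)$ by Step 3. Thus $F'>-1$ for small $\eta$ and large $n$, a contradiction.
\end{proof}

\section{General entries: proof of Proposition \ref{prop:rmt}}

Distances between laws are bounded Lipschitz distances. We use the following \emph{closure property}. If laws in $\K_{\eps_j}$ converge weakly, $\eps_j\to0$, and their $U$-components are delocalized, then the limit is in $\K_0$. To see this, take a joint limit with $Z$ and, for a given $c$, with an optimal $g'$. Independence is preserved, $\E UU^T$ and $\E[g'\,c\cdot U]$ converge, and Fatou's lemma applies to $\|c\cdot(H-Z)\|_2$.

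\subsection{Bounded vectors}
Suppose that the entries of $A$ are Gaussian or bounded, so that $\|G\|\le C$ outside an exponentially unlikely event. Fix $m,M,\eps$. We claim that there is $c>0$ such that, for large $n$ and every deterministic $s\in\R^{n\times2m}$ with $\|s\|_2\le M$,
\begin{equation}\label{eq:LD}
\PP\big(\exists\,U\in[-M,M]^{n\times m}:\ \operatorname{dist}(\operatorname{law}(U,GU,s),\K_0)>\eps\big)\le e^{-cn}.
\end{equation}
For Gaussian entries, write $U$ in an orthonormal basis, round $s$ to boundedly many values, and apply Proposition \ref{prop:gauss} with small enough error. Tightness and the closure property give \eqref{eq:LD}.

For bounded entries we use Lindeberg's method. Let $\N$ be an $\eps'$-net, in $\|\cdot\|_2$ and of size at most $e^{C'n}$, of the pairs $(U,V)$ such that $U\in[-M,M]^{n\times m}$, $\|V\|_2\le CM\sqrt m$, and the law of $(U,V,s)$ is at distance more than $2\eps$ from $\K_0$. Put
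$$
h(U,V)=\sum_k\frac{|(GU-V)_k|^2}{1+|(GU-V)_k|^2}.
$$
For Gaussian entries, $\min_\N h\ge c_1n$ with probability at least $1-e^{-cn}$, where $c,c_1>0$ do not depend on $\eps'$. Set
$$
\vartheta=\frac c{4C'},\qquad\Upsilon=\Big(\sum_\N e^{-ch/(c_1\vartheta)}\Big)^\vartheta .
$$
Then $\E\Upsilon\le2e^{-3cn/4}$ in the Gaussian case. The derivatives of $\log\Upsilon$ of order $r\le3$ in one entry of $A$ are $O(n^{-r/2})$. By Taylor's formula, replacing one Gaussian entry by a bounded standardized entry multiplies $\E\Upsilon$ by $1+O(n^{-3/2})$. So $\E\Upsilon\le e^{-3cn/4+O(\sqrt n)}$ for bounded entries.

If $\|G\|\le C$ and the event in \eqref{eq:LD} occurs with $2\eps$ in place of $\eps$, then $\min_\N h=O(\eps'^2n)$. For small $\eps'$ this gives $\Upsilon\ge e^{-cn/4}$. Markov's inequality proves the claim.

\subsection{Sparse vectors}
For each $j$ there is $\rho_j>0$ such that the following properties hold a.s.\ eventually. Here $U$ ranges over $[-j,j]^{n\times j}$, and $f$ over $n\times j$ matrices with $\|f\|_2\le j$ and at most $\rho_jn$ nonzero rows.
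\begin{itemize}
\item[(R1)] The law of $(U,GU,(Gf,G^Tf))$ is within $1/j$ of $\K_0$.
\item[(R2)] The law of $(Gf,G^Tf)$ is within $1/j$ of a product of two centered laws with second moments at most $j^2$.
\item[(R3)] Every submatrix of $G$ with at most $\rho_jn$ rows and columns has norm at most $1/j$.
\end{itemize}

First let the entries be bounded. Fix a set $J$ of at most $\rho n$ indices and $f$ supported on $J$. Then $s=(Gf,G^Tf)$ depends only on the rows and columns in $J$. Resampling them gives a matrix independent of $s$, to which \eqref{eq:LD} applies, and changes the law of $(U,GU,s)$ by $O_j(\sqrt\rho)$. The rows of $s$ outside $J$ are i.i.d., and each has two independent centered halves, so Hoeffding's inequality applies to their empirical law.

Thus, for this $f$, (R1) and (R2) fail with probability at most $e^{-cn}$, where $c$ does not depend on small $\rho$. The sets $J$ and a $\rho$-net of the matrices $f$ involve $\exp(O_j(\rho\log(1/\rho))n)$ choices, so a union bound applies. Property (R3) follows from the usual net bound for subgaussian matrices and the same union over index sets. These arguments work with any prescribed error in place of $1/j$.

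For general entries, the theorem of \cite{ybk} states that $\|A'\|/\sqrt n\to2(\E A_{11}'^2)^{1/2}$ a.s.\ for a centered i.i.d.\ array $A'$ with finite fourth moment. So a.s.\ eventually $\|G\|\le3$, and $G$ is as close as we wish in spectral norm to a matrix with truncated and standardized entries. This transfers (R1)--(R3).

\subsection{Conclusion}
Call a matrix $j$-regular if $n\ge j$, $\|G\|\le3$, and (R1)--(R3) hold for all indices up to $\max(j,8)$.

Let $\bs x\ge0$. At most $\rho_8n$ of its coordinates exceed $\bar x/\rho_8$, and the others form a vector of norm at most $\bar x/\sqrt{\rho_8}$. Hence
$$
\langle\bs x,G\bs x\rangle\le\tfrac18\|\bs x\|_2^2+6\|\bs x\|_2\,\bar x/\sqrt{\rho_8}\le\tfrac14\|\bs x\|_2^2+72\,\bar x^2/\rho_8 .
$$

Now take $G_j$ and $\bs u_j^i$ as in the proposition. By the subsequence splitting lemma, an $L^2$-bounded sequence splits along a subsequence into two parts with disjoint supports, one delocalized and one supported on a set of vanishing measure. Let $\bs f_j^i$ and $\bs h_j^i$ be these sparse parts for $\bs u_j^i$ and $G_j\bs u_j^i$, respectively. By (R3), $G_j\bs f_j^i$ and $G_j^T\bs h_j^i$ are delocalized. Let $W^i$ and $\tilde W^i$ be their limits in law, jointly with $(U,H)$. Then (d) is clear. By (R2), the families $W$ and $\tilde W$ are centered and independent.

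Apply (R1) to bounded truncations of $\bs u^i_j-\bs f_j^i$, and remove the truncation by the closure property. For each finite subfamily, the law of $(U,H-W,(W,\tilde W))$ is then in $\K_0$. Let the subfamily increase to $I$ and repeat the proof of the closure property. This gives one Gaussian family $Z$, independent of $(W,\tilde W)$, which satisfies (a). It also satisfies (b), since dropping $\tilde W$ from the conditioning increases the width.

Finally,
$$
\|\bs h_j^i\|_2^2=\langle G_j^T\bs h_j^i,\bs u_j^i\rangle\to\E[\tilde W^iU^i].
$$
The variable $\tilde W^i$ is centered and independent of $\F$. So this limit vanishes when $U^i$ is $\F$-measurable, which proves (c). \qed

\end{document}
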